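# Correct Rounding of the Log-Sum-Exp and Softmax Functions in Subexponential Precision for a Fixed Number of Arguments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The precision needed to round the log-sum-exp and softmax functions correctly depends on how small a sum of exponentials can be. For three or more terms, known quantitative forms of the Lindemann–Weierstrass theorem allow a number of bits to cancel that is exponential in the bit length $p$ of the exponents. We prove a subexponential bound. Suppose that the exponents are distinct and of modulus at most $p$, that the coefficients are not all zero, and that all these numbers are algebraic of logarithmic height at most $p$. Then the sum has modulus at least $\exp(-C\exp(p^{1-c}))$, where $c,C>0$ depend only on the number of terms and the degree of the field. A slightly more general bound applies to vectors of $n$ binary floating-point numbers with precision $p$ and exponent range $R\ge\max(p,n)$. It shows that, for fixed $n$, the shifted algorithm with $R^C\exp(p^{1-c})$ bits rounds both functions correctly to nearest for every input. The constants are effective but are not of practical size.

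## 1. Introduction

Many algorithms for inference and classification evaluate the log-sum-exp function and its gradient, the softmax function:
$$
f(x)=\log\sum_{i=1}^n e^{x_i},\qquad g_j(x)=\frac{e^{x_j}}{\sum_{i=1}^n e^{x_i}}.
$$
Overflow is avoided by shifting by $x_{\max}=\max_i x_i$, so that
$$
f(x)=x_{\max}+\log\sum_{i=1}^n e^{x_i-x_{\max}}. \tag{1.1}
$$
Blanchard, Higham, and Higham [3] showed that the shift does not harm the accuracy. They also observed that the two terms in (1.1) can cancel, and their relative error bounds for $f$ have $|f(x)|$ in the denominator.

How much cancellation can floating-point data cause? For $n=2$ this asks how close $e^{x_1}+e^{x_2}$ can come to $1$. Correct rounding raises the same question for every midpoint between floating-point numbers, where it is known as the table maker's dilemma [5]. Both questions call for a lower bound on
$$
S=b_1e^{x_1}+\dots+b_ne^{x_n} \tag{1.2}
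$$
when the coefficients are modest and the exponents have $p$ bits.

For two terms, Nesterenko and Waldschmidt [16] bound $\log(1/|S|)$ by a polynomial in $p$. For three or more terms the position has been very different. The measures of Mahler [15] and Ably [1] treat the exponents as fixed. Sert [19] made the dependence on the exponents explicit, and his bound for $\log(1/|S|)$ is exponential in $p$. Huang's version for general linear forms [14] is larger still. Fischler and Rivoal [12] met the same obstacle when approximating logarithms of values of $E$-functions. For $\log(1+e)$, for example, their theorem gives
$$
|\log(1+e)-a/q|\ge\exp(-Cq^{C}).
$$
We know of no earlier bound for three terms that is subexponential in $p$.

Here we prove such a bound for every fixed $n$. Let the $x_j$ be distinct and the $b_j$ not all zero, all lying in a number field of degree at most $n$. If their logarithmic heights and the $|x_j|$ are at most $p$, where $p\ge2$, then
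$$
|S|\ge\exp\bigl(-C\exp(p^{1-c})\bigr), \tag{1.3}
$$
with $c,C>0$ depending only on $n$. In terms of the height $H=e^p$, this replaces $\exp(-H^{O(1)})$ by $\exp(-H^{o(1)})$. Theorem 5.2 is more general, since it admits the very small exponents that floating-point arithmetic provides. From it we deduce that, for fixed $n$, a working precision subexponential in $p$ and polynomial in the exponent range suffices to round $f$ and $g$ correctly to nearest.

The source of the improvement is as follows. In Siegel's method [20], an auxiliary function of degree $L$ with a zero of order $T$ at the origin has size about $T^{-T}$ at the point of interest. Clearing denominators costs $e^{pL}$. If $T/L$ is bounded, then $T$ must be exponential in $p$. We make $T/L$ a power of $p$ by introducing about $\log p$ blocks of further variables. The auxiliary function then has far fewer zeros than it could have, so the usual counting of zeros does not show that it is nonzero where we need it. We use an arithmetic argument instead. After a rescaling that absorbs the factorials, certain determinants have small height, while the rescaled differences of the $x_j$ have large height.

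Several ingredients come from earlier work.

- The blocks, the index, and the compound matrices are those of the Roth–Schmidt method [18], with Evertse's form of Davenport's lemma [9].
- Siegel's method with transverse vanishing conditions appears in graded Padé approximation [7], [11].
- The idea of strengthening a transcendence construction with many variables of separated degrees was suggested by recent work on $\pi$ and on logarithms of fixed numbers [17], [8].
- Section 5 uses the chain of components from Faltings's product theorem [10] and a perturbation device of Canny [6]. Its use of factorials is related to André's treatment of zeros of $E$-functions [2].

Section 2 relates conditioning and rounding to (1.2) and sets up the proof. Section 3 turns a small value of $S$ into special lattice bases, and section 4 constructs the auxiliary function. Section 5 gives the zero estimate and the lower bound. We return to the shifted algorithm in section 6 and conclude in section 7.

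## 2. Condition number and heights

For real $x$, the condition number of log-sum-exp in the $\infty$-norm is [3]
$$
\operatorname{cond}_\infty(f,x)=\|x\|_\infty/|f(x)|. \tag{2.1}
$$
Since $f(x)\le x_{\max}+\log n$, the mean value theorem gives, for real $\beta$,
$$
|f(x)-\beta|\ge\frac{|\sum_ie^{x_i}-e^\beta|}{n\,e^{\max(x_{\max},\beta)}}.\tag{2.2}
$$
Directly from the definition of $g_j$,
$$
|g_j(x)-\beta|\ge\frac{|e^{x_j}-\beta\sum_ie^{x_i}|}{n\,e^{x_{\max}}}. \tag{2.3}
$$
Taking $\beta=0$ in (2.2) controls (2.1), and taking $\beta$ to be a midpoint controls rounding. It is therefore enough to study (1.2).

Let $h$ denote the absolute logarithmic Weil height [4, Chap. 1]. For a fraction in lowest terms, $h(a/q)=\log\max(|a|,|q|)$. We use the rules
$$
h(\alpha\beta)\le h(\alpha)+h(\beta),\qquad h(\alpha+\beta)\le h(\alpha)+h(\beta)+\log2,\qquad h(\alpha^t)=|t|h(\alpha).
$$
If $\alpha\ne0$ has degree at most $n$, then $e^{nh(\alpha)}$ bounds a denominator of $\alpha$ and all conjugates of $\alpha^{\pm1}$.

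The *size* of a polynomial with algebraic integer coefficients is the largest value, over its conjugates, of the sum of the moduli of the coefficients. For a nonzero polynomial in one variable, the heights of the roots, counted with multiplicity, sum to at most the logarithm of the size.

Until the end of section 5, $n\ge2$, the $x_j$ are distinct, and the $b_j$ are not all zero. Together they generate a field $\mathbb K\subset\mathbb C$ of degree at most $n$. Put $a_j=\log\max(1,1/|x_j|)$, with $a_j=0$ if $x_j=0$, and assume that
$$
|x_j|,\ h(x_j),\ h(b_j)\le R,\qquad h(x_j)\le p+a_j. \tag{2.4}
$$
The term $a_j$ allows for small floating-point numbers, whose denominators can greatly exceed $2^p$.

For now, let $R\ge p$ and let $p$ be large in terms of $n$. Define
$$
E=R\exp(p^{1-c}),\qquad w=\log E,\qquad D=E^5,\qquad m=\lfloor\eta\log p\rfloor .
$$
The positive constants $\eta\le1$ and $c\le1/4$ will be chosen, in that order, as functions of $n$. Constants implied by $O(\cdot)$ depend only on $n$, and not on these two choices. The notation $o(\cdot)$ refers to $p\to\infty$, uniformly in all other data. Since $w\ge p^{3/4}$, we have $m^2=o(w)$, so every quantity of order $e^{O(m^2)}$ is at most $E$.

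We will derive a contradiction from the assumption
$$
|S|<e^{-nD}. \tag{2.5}
$$

## 3. Cancellation and lattice bases

We first show that a small value of $S$ produces, at every scale $Q$ in a wide range, a hyperplane spanned by unusually short integral vectors. Let $\log Q\ge R^2$ and $|S|\le Q^{-n}$. Then $e^{O(R)}=Q^{o(1)}$.

Let $\mathcal O$ be the ring of integers of $\mathbb K$, and let $\mathbb K_0$ be the closure of $\mathbb K$ in $\mathbb C$. Put $\delta=[\mathbb K:\mathbb Q]$ and $\delta_0=[\mathbb K_0:\mathbb R]$. The *other embeddings* of $\mathbb K$ are those different from the inclusion and its complex conjugate. A number or vector over $\mathcal O$ is *tame* if its images under the other embeddings are bounded by $e^{O(R)}$. For $\mathbb K=\mathbb Q$, every integer is tame.

The field has an integral generator whose conjugates are bounded by $e^{O(R)}$. Hence the lattice $\mathcal O\subset\mathbb K\otimes\mathbb R$ has covolume and covering radius at most $e^{O(R)}$. The norm, the covering radius, and Minkowski's convex body theorem give, respectively, the following facts.

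1. A nonzero tame number has modulus at least $e^{-O(R)}$.
2. Every point of $\mathbb K_0$ is within $e^{O(R)}$ of a tame number.
3. For $t>0$, some nonzero element of $\mathcal O$ has modulus at most $e^{O(R)}t^{\delta/\delta_0-1}$ and is bounded by $1/t$ at the other embeddings.

Let $X=\operatorname{diag}(x_j)$. Define the unimodular matrix $B$ by
$$
Bu=(u^{(1)},\,u^{(2)}-u^{(1)},\dots,u^{(n)}-u^{(1)})^T,
$$
and put
$$
W=\operatorname{diag}(Q^{1-n},Q,\dots,Q)\,Be^{-X}.
$$
Give $(\mathbb K\otimes\mathbb R)^n$ the norm that is the maximum of $\|Wu\|_\infty$ and the $\infty$-norms at the other embeddings. As $|\det W|\le e^{O(R)}$, Minkowski's second theorem bounds the product of the $n\delta$ successive minima of $\mathcal O^n$ by $e^{O(R)}$.

Vectors attaining the first $(j-1)\delta+1$ minima span a $\mathbb K$-space of dimension at least $j$. So there are $n$ vectors, independent over $\mathbb K$, with norms at most $t_1\le\dots\le t_n$, where $\prod_jt_j\le e^{O(R)}$. Multiply the $j$th vector by the number given by fact 3 with $t=t_j$. We obtain independent tame vectors $u_1,\dots,u_n$ with
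$$
\|Wu_j\|_\infty\le\lambda_j,\qquad \lambda_1\le\dots\le\lambda_n,\qquad \prod_j\lambda_j\le e^{O(R)}. \tag{3.1}
$$
Fact 1 gives $\lambda_1\ge e^{-O(R)}Q^{1-n}$. Hence $|\log\lambda_j|=O(\log Q)$ for all $j$.

No entry of $u_1$ is zero. Indeed, $\lambda_1\le e^{O(R)}$, so the entries of $e^{-X}u_1$ differ by at most $e^{O(R)}/Q$. If one vanished, all entries of $u_1$ would vanish, by fact 1.

The smallness of $S$ enters through the identity
$$
b^Tu=S\,e^{-x_1}u^{(1)}+\sum_{j\ge2}b_je^{x_j}\bigl(e^{-x_j}u^{(j)}-e^{-x_1}u^{(1)}\bigr).
$$
It shows that $|b^Tu|\le e^{O(R)}Q^{-1}\|Wu\|_\infty$. Some $b^Tu_j$ is nonzero, and after clearing denominators fact 1 gives $\lambda_n\ge Qe^{-O(R)}$. Therefore, for some $l$ with $1\le l<n$,
$$
\lambda_{l+1}\ge Q^{1/n}\lambda_l. \tag{3.2}
$$

Next we carry out an elimination with pivoting. We claim that the rows $W_i$ of $W$ can be reordered, and tame multiples of earlier vectors added to each $u_j$, so that the new vectors satisfy
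$$
|W_iu_j'|\le e^{O(R)}\min(\lambda_i,\lambda_j). \tag{3.3}
$$
We prove this by induction on $k$, for any $k$ rows that are independent on the span of $u_1,\dots,u_k$. The case $k=1$ is immediate.

On the span of $u_1,\dots,u_{k-1}$, the $k$ rows satisfy a nontrivial relation $\sum_i\gamma_iW_i=0$. Order and normalize so that $\gamma_k=1\ge|\gamma_i|$. The first $k-1$ rows are independent on this span, so induction supplies $u_1',\dots,u_{k-1}'$. The relation then gives (3.3) for $i=k$ and $j<k$.

Some $\mathbb K_0$-linear combination of $u_1',\dots,u_{k-1}'$ agrees with $u_k$ in the first $k-1$ rows. Round its coefficients by fact 2 and subtract the result from $u_k$ to obtain $u_k'$. This gives (3.3) for $i<k$ and $j=k$. Finally,
$$
\sum_i\gamma_iW_iu_k'=\sum_i\gamma_iW_iu_k=O(\lambda_k),
$$
which gives (3.3) for $i=j=k$.

Now put $k=n-l$ and $r=\binom nk$. Write $C^{(k)}$ for the $k$th compound of a matrix $C$. Let $v_1,\dots,v_r$ be the exterior products of $k$ of the $u_j'$, with $v_r$ corresponding to $J_0=\{l+1,\dots,n\}$.

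For $k$-subsets $I$ and $J$, put $\lambda_I=\prod_{i\in I}\lambda_i$. By (3.3), the $(I,J)$ minor of $(W_iu'_j)$ is at most $e^{O(R)}\min(\lambda_I,\lambda_J)$. By (3.2), $\lambda_J\le Q^{-1/n}\lambda_{J_0}$ for $J\ne J_0$. Thus, for $J\ne J_0$, the minors in row $I$ are bounded by
$$
e^{O(R)}\lambda_I\quad(I\ne J_0),\qquad e^{O(R)}Q^{-1/n}\lambda_{J_0}\quad(I=J_0).
$$
The same bounds, multiplied by $Q$, hold for $J=J_0$. By (3.1), the product of these $r$ bounds is at most $Q^{-1/(2n)}$. Undoing the row ordering and the diagonal scaling in $W$ leaves this product unchanged.

The hyperplane spanned by $v_1,\dots,v_{r-1}$ is $\{y:u_1\wedge\dots\wedge u_l\wedge y=0\}$. It is invariant under the compound of an invertible matrix only if that matrix preserves the span of $u_1,\dots,u_l$. This span is not a coordinate subspace, because $l<n$ and $u_1$ has no zero entry. A diagonal matrix with distinct diagonal entries preserves only coordinate subspaces. We have proved the following.

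**Lemma 3.1 (Short hyperplane).** *Let $\log Q\ge R^2$ and $|S|\le Q^{-n}$. For some $k$ with $1\le k<n$, and $r=\binom nk$, there are a tame basis $v_1,\dots,v_r$ of $\mathbb K^r$ and $r$ positive numbers $A_I$ with these properties.*

(a) *$|\log A_I|=O(\log Q)$ and $\prod_IA_I\le Q^{-1/(2n)}$.*

(b) *Entry $I$ of $(Be^{-X})^{(k)}v_J$ has modulus at most $A_I$ for $J<r$, and at most $QA_I$ for $J=r$.*

(c) *If $\theta\in\mathbb C^n$ has distinct entries, the span of $v_1,\dots,v_{r-1}$ is not invariant under the group $\exp(t\operatorname{diag}\theta)^{(k)}$, $t\in\mathbb C$.*

## 4. The auxiliary function

We now construct polynomials that vanish to high order on a product of $m$ such hyperplanes. Put
$$
\kappa=\frac1{n2^{n+3}},\qquad s=2+\frac2\kappa,\qquad d_i=s^{m+1-i},\qquad d=\sum_{i=1}^md_i,\qquad Q_i=e^{D/d_i}.
$$
Since $d=e^{O(m)}$, we have $d+1\le E$. By (2.5), Lemma 3.1 applies to each $Q_i$. It supplies $k_i$, $r_i$, $v_{iJ}$, and $A_{iI}$.

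Let $V$ be the space of complex polynomials in blocks $y_i\in\mathbb C^{r_i}$, $i=1,\dots,m$, that are homogeneous of degree $d_i$ in block $i$. Then $\dim V=e^{O(m^2)}$. We use two further coordinate systems, $\ell$ and $\xi$, defined by
$$
\ell_i=(Be^{-X})^{(k_i)}y_i,\qquad y_i=\sum_J\xi_{iJ}v_{iJ}.
$$
Write $\xi_i=\xi_{ir_i}$, so that $\xi_i=0$ is the $i$th hyperplane.

The *index* $\operatorname{ind}F$ of a polynomial $F$ is the least value of $\sum_i\varepsilon_i/d_i$ over its monomials in the $\xi$ coordinates, where $\varepsilon_i$ is the exponent of $\xi_i$. We set $\operatorname{ind}0=\infty$. The index of a product is the sum of the indices.

Define commuting derivations $\Theta_1,\dots,\Theta_n$ by letting $e^{z\cdot\Theta}$ make the substitutions
$$
y_i\mapsto\exp(\operatorname{diag}z)^{(k_i)}y_i .
$$
Every monomial in $y$ is an eigenvector of every $\Theta_j$. On $V$, the eigenvalues are integers between $0$ and $d$.

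Let $\phi_\nu(F)$ be the coefficient of $\ell^\nu$ after the substitutions $y_i=(B^{-1})^{(k_i)}\ell_i$. On monomials in $V$, the functional $\phi_\nu$ takes integer values bounded by $e^{O(d)}$. In the coordinates $\ell$ defined above,
$$
F=\sum_\nu\phi_\nu(e^{x\cdot\Theta}F)\,\ell^\nu. \tag{4.1}
$$

Choose $\nu$ uniformly among the exponents of monomials of $V$. Then
$$
\log A^\nu=\sum_{i,I}\nu_{iI}\log A_{iI}
$$
is a sum of $m$ independent terms, one for each block. Each $\nu_{iI}$ has mean $d_i/r_i$. By Lemma 3.1(a), each of the $m$ terms has mean at most $-4\kappa D$ and modulus at most $C_0D$, where $C_0=O(1)$.

Call $\nu$ *bad* if $A^\nu>e^{-2\kappa mD}$. By Hoeffding's inequality, the proportion of bad $\nu$ is at most $e^{-c_0m}$, where $c_0=2\kappa^2/C_0^2$. Put
$$
\mu=\lfloor(e^{c_0m}/2)^{1/n}\rfloor .
$$
Once $\eta$ is fixed, we take $c<\min(1/4,\,c_0\eta/(2n))$. Then $p^{2c}\le\mu\le E$.

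With $C_1=2C_0+4\kappa$, define
$$
w_j=w+a_j,\qquad L_j=\left\lceil\frac{C_1mD}{\mu w_j}\right\rceil,\qquad T_j=\mu L_j,\qquad T=\frac{mD}{w}.
$$
Since $a_j\le nR$, we have $w_j\le(n+1)E$. It follows that
$$
\frac{C_1mD}{w_j}\le T_j\le\frac{2C_1mD}{w_j},\qquad E^4\le T_j=O(T),\qquad L_j\le T,\qquad E^4\le T\le E^6. \tag{4.2}
$$
Also $mT=o(D)$, and (2.4) gives
$$
h(x_j)\le p^cw_j. \tag{4.3}
$$

Consider
$$
P(z)=\sum_{0\le l_j<L_j}P_l\,\frac{z^l}{l!},\qquad \psi_\nu(z)=\phi_\nu\bigl(e^{z\cdot\Theta}P(z)\bigr),
$$
where each $P_l\in V$ has integer coefficients. The Taylor coefficients of $\psi_\nu$ are given by
$$
\partial^\beta\psi_\nu(0)=\sum_{l\le\beta}\binom\beta l\phi_\nu(\Theta^{\beta-l}P_l). \tag{4.4}
$$
We require (4.4) to vanish whenever $\nu$ is bad and $\beta_j<T_j$ for all $j$.

The ratio of equations to unknowns is at most $e^{-c_0m}\mu^n\le1/2$. The coefficients of the equations are integers bounded by $e^{O(d)}(d+1)^{|\beta|}=e^{O(mT)}$. For such a system, Siegel's lemma [4, sec. 2.9] gives a nonzero integer solution bounded by the number of unknowns times the coefficient bound. We fix this solution, whose entries are at most $e^{O(mT)}$. The equations have not involved the denominators of the $x_j$.

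Put
$$
\nabla_j=\frac{\partial}{\partial z_j}+\Theta_j,\qquad \|\alpha\|=\sum_j\frac{\alpha_j}{T_j}.
$$
Then $\partial^\alpha(e^{z\cdot\Theta}P)=e^{z\cdot\Theta}\nabla^\alpha P$. For $\|\alpha\|\le1/2$, the polynomial $\nabla^\alpha P$ has the same form as $P$, again with integer coefficients bounded by $e^{O(mT)}$.

Fix such an $\alpha$. Let $q_j\le e^{nh(x_j)}$ be a denominator of $x_j$, and put
$$
F=\Delta\,\nabla^\alpha P(x),\qquad \Delta=\prod_jL_j!\,q_j^{L_j}.
$$
By (4.2) and (4.3),
$$
\sum_jL_j\bigl(\log L_j+h(x_j)\bigr)=O(p^cmD/\mu)=o(mD). \tag{4.5}
$$
Thus $\Delta=e^{o(mD)}$, and $F$ has coefficients in $\mathcal O$ with all conjugates bounded by $e^{o(mD)}$. Because $dR\le E^2$, the coefficients in (4.1) are also at most $e^{o(mD)}$.

For bad $\nu$, the coefficient in (4.1) is $\Delta\,\partial^\alpha\psi_\nu(x)$, and it is much smaller. In the series
$$
\partial^\alpha\psi_\nu(x)=\sum_\beta\partial^{\alpha+\beta}\psi_\nu(0)\,\frac{x^\beta}{\beta!},
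$$
every nonzero term has $\beta_j\ge T_j/2$ for some $j$. By (4.4), the derivative in that term is at most $e^{O(mT)}(d+1)^{|\beta|}$.

We use the bound $\sum_{k\ge t}a^k/k!\le e^a(ea/t)^t$, valid for $0\le ea\le t$, with
$$
t=T_j/2,\qquad a=(d+1)|x_j|\le E^2e^{-a_j}.
$$
By (4.2), $ea/t\le e^{-w_j}$. Hence
$$
|\partial^\alpha\psi_\nu(x)|\le e^{O(mT)}\sum_je^{-w_jT_j/2}\le\exp\bigl(-C_1mD/2+o(mD)\bigr).
$$

Consider the polydisc on which $|\xi_{iJ}|\le1$ for $J<r_i$ and $|\xi_i|\le1/Q_i$. There $|\ell_{iI}|\le2^nA_{iI}$, by Lemma 3.1(b). Splitting (4.1) according to whether $\nu$ is bad gives
$$
|F|\le e^{o(mD)}\bigl(e^{-2\kappa mD}+e^{(C_0-C_1/2)mD}\bigr)=e^{-2\kappa mD+o(mD)}.
$$
By Cauchy's inequality, the coefficient of a $\xi$-monomial with $\sum_i\varepsilon_i/d_i<\kappa m$ is at most $e^{-\kappa mD+o(mD)}$. This coefficient lies in $\mathcal O$. Since the $v_{iJ}$ are tame, it is at most $e^{o(mD)}$ at the other embeddings. Its norm is therefore less than $1$ in modulus, so it is zero.

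**Lemma 4.1 (Large index).** *The nonzero polynomial $P$ satisfies $\operatorname{ind}\nabla^\alpha P(x)\ge\kappa m$ whenever $\|\alpha\|\le1/2$.*

By contrast, eigenvectors have small index. Let $\theta$ have distinct entries, and let $F\in V$ be a nonzero eigenvector of $\theta\cdot\Theta$. By Lemma 3.1(c), the linear form $\xi_j'=(\theta\cdot\Theta)\xi_j$ on block $j$ is independent of $\xi_j$. We claim that, if all $\varepsilon_i>d_j$, then
$$
F\in(\xi_1^{\varepsilon_1},\dots,\xi_{j-1}^{\varepsilon_{j-1}},\xi_j)
\quad\Longrightarrow\quad
F\in(\xi_1^{\varepsilon_1-d_j},\dots,\xi_{j-1}^{\varepsilon_{j-1}-d_j}). \tag{4.6}
$$

Let $\mathfrak a_t$ be the ideal generated by the $\xi_i^{\varepsilon_i-t}$ with $i<j$. Suppose that $F\equiv\xi_j^{t+1}G\pmod{\mathfrak a_t}$, where $t<d_j$. The derivation $\theta\cdot\Theta$ maps $\mathfrak a_t$ into $\mathfrak a_{t+1}$ and maps $F$ to a multiple of itself. Therefore
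$$
\xi_j^t\xi_j'G\in\mathfrak a_{t+1}+(\xi_j^{t+1}).
$$
The forms $\xi_1,\dots,\xi_j,\xi_j'$ are independent, so $G\in\mathfrak a_{t+1}+(\xi_j)$. Thus $F\in\mathfrak a_{t+1}+(\xi_j^{t+2})$. Starting from $t=0$, we reach $F\in\mathfrak a_{d_j}+(\xi_j^{d_j+1})$ after $d_j$ steps. Since $F$ has degree at most $d_j$ in $\xi_j$, this proves (4.6).

If $F$ lay in the ideal generated by the $m$ powers $\xi_i^{1+d_{i+1}+\dots+d_m}$, then (4.6), applied for $j=m,\dots,1$, would give $F=0$. So $F$ has a monomial with $\varepsilon_i\le d_{i+1}+\dots+d_m\le d_i/(s-1)$ for every $i$.

**Lemma 4.2 (Small index).** *If $\theta$ has distinct entries, every nonzero eigenvector of $\theta\cdot\Theta$ in $V$ has index at most $m/(s-1)$.*

## 5. Zero estimate and lower bound

To bring Lemmas 4.1 and 4.2 into conflict, we show that the values $\nabla^\alpha P(x)$ generate a space that is nearly invariant under a suitable $\theta\cdot\Theta$. We first need a height bound, which is independent of the preceding sections.

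Let $n_1,\dots,n_n$ be positive integers, let $H\ge\max_jn_j$, and let $0<\sigma\le1$. Let $\mathcal P$ be a set of at most $e^H$ polynomials in $\zeta_1,\dots,\zeta_n$ with algebraic integer coefficients. Assume that each has size at most $e^H$ and degree at most $n_j$ in $\zeta_j$. Let $Z$ be an irreducible component of their common zero set in $\mathbb C^n$, and assume that
$$
\partial^\beta\pi=0\ \text{ on }Z\qquad\text{whenever }\pi\in\mathcal P\text{ and }\sum_j\beta_j/n_j<\sigma. \tag{5.1}
$$
Suppose that $\zeta_j-\zeta_{j'}$, with $j\ne j'$, has a constant algebraic value $\gamma$ on $Z$. Put $t=\min(n_j,n_{j'})$. We bound $h(\gamma)$ by constructing a polynomial that has $\gamma^t$ as a root of high multiplicity.

Let $k$ be the codimension of $Z$. Number the variables so that $\zeta''=(\zeta_{k+1},\dots,\zeta_n)$ is algebraically independent on $Z$. Introduce indeterminates $\lambda$ and $u=(u_{i\pi})$, and consider the equations
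$$
\zeta_i^{2nn_i}=\lambda\pi_i,\qquad \pi_i=\sum_{\pi\in\mathcal P}u_{i\pi}\pi,\qquad i=1,\dots,k, \tag{5.2}
$$
in the unknowns $\zeta_1,\dots,\zeta_k$.

Give $\zeta_i$ weight $1/n_i$ for $i\le k$. The left sides of (5.2) have weight $2n$, and the terms on the right have weight at most $n$. The leading terms are coprime powers. Hence the quotient algebra is free over the polynomial ring in $\zeta'',u,\lambda$. A basis consists of the $\Pi=(2n)^kn_1\cdots n_k$ monomials not divisible by a leading term. The same basis serves after any specialization of these parameters.

Multiplying a basis monomial by $(\zeta_j-\zeta_{j'})^t$ gives terms of weight less than $2n^2+1$. A substitution from (5.2) lowers the weight by at least $n$ and multiplies the size by at most $e^{2H}$. At most $2n+1$ rounds of substitution are needed. Thus the matrix of multiplication by $(\zeta_j-\zeta_{j'})^t$ has entries of size $e^{O(H)}$.

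Its characteristic polynomial $\Phi(Y)$ has size at most $\Pi!\,e^{O(\Pi H)}=e^{O(\Pi H)}$. After specialization, the roots of $\Phi$ are the values of $(\zeta_j-\zeta_{j'})^t$ at the solutions of (5.2), counted with multiplicity. Let $\Phi_\infty\ne0$ be the leading coefficient of $\Phi$ as a polynomial in $\lambda$.

Take a generic point of $Z$ and fix $\zeta''$ at its value there. The point is isolated among the common zeros of $\mathcal P$ in this fiber. For generic $u$, it is therefore an isolated zero of $\pi_1,\dots,\pi_k$. By (5.1), its intersection multiplicity is at least
$$
\mu_0=\lceil\sigma^kn_1\cdots n_k\rceil .
$$
To verify this, put $n_*=n_1\cdots n_k$, translate the point to the origin, and replace $\zeta_i$ by $\zeta_i^{n_*/n_i}$. The multiplicity is multiplied by $n_*^{k-1}$, and each $\pi_i$ now has order at least $\sigma n_*$. An intersection multiplicity is at least the product of the orders [13, Cor. 12.4], which gives the claim.

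As $\lambda\to\infty$, at least $\mu_0$ solutions of (5.2), counted with multiplicity, tend to this point. Divide $\Phi$ by its highest power of $\lambda$ and pass to the limit. We find that $(Y-\gamma^t)^{\mu_0}$ divides the specialization of $\Phi_\infty$. This holds for a Zariski dense set of $(\zeta'',u)$, so it holds identically.

Now take the coefficient of a monomial in $(\zeta'',u)$ that occurs in $\Phi_\infty$. It is a nonzero polynomial in $Y$, of size $e^{O(\Pi H)}$, with $\gamma^t$ as a root of multiplicity at least $\mu_0$. Hence $\mu_0\,t\,h(\gamma)=O(\Pi H)$.

**Lemma 5.1 (Height of a constant difference).** *For $\mathcal P$ and $Z$ as above, if $\zeta_j-\zeta_{j'}$ has the constant algebraic value $\gamma$ on $Z$, then*
$$
\min(n_j,n_{j'})\,h(\gamma)=O(\sigma^{-n}H).
$$

We return to $P$. Let $V^0$ and $V^+$ be defined like $V$, but with degrees $d_i/s$ and $d_i+d_i/s$. Denote their dimensions by $N_0$ and $N$. Then
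$$
N_0\ge2^m,\qquad N/N_0\le(s+1)^{2^nm}=e^{O(m)},\qquad N\le E.
$$
For $t\le1/2$, define
$$
\Gamma_t(z)=\operatorname{span}\{G\,\nabla^\alpha P(z):G\text{ a monomial of }V^0\text{ in }y,\ \|\alpha\|\le t\}\subset V^+ .
$$
We call the displayed generators the *columns of level $t$*. Each $G$ is an eigenvector of the $\Theta_j$. So, for a column $C$ of level $t$ and $t+\|\beta\|\le1/2$,
$$
\partial^\beta\bigl(e^{z\cdot\Theta}C(z)\bigr)\in e^{z\cdot\Theta}\,\Gamma_{t+\|\beta\|}(z). \tag{5.3}
$$

Put
$$
\omega=\left\lfloor\frac{N_0}{n+3}\right\rfloor,\qquad \tau=\frac1{4(n+2)\lceil N/\omega\rceil}=e^{-O(m)}.
$$
Divide $[1/4,1/2]$ into intervals of length $(n+2)\tau$. On at least one of them, say the interval beginning at $t$, the dimension of $\Gamma(x)$ increases by at most $\omega$. Fix this $t$ and put $r_0=\dim\Gamma_t(x)$.

The algebraic sets
$$
\mathcal Z_i=\{z:\dim\Gamma_{t+(n+3-i)\tau}(z)\le r_0+i\omega\},\qquad i=1,\dots,n+2,
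$$
increase with $i$, and all contain $x$. Choose an increasing chain of their irreducible components through $x$. Only $n+1$ dimensions are available, so two consecutive members coincide. Thus some $Z$ containing $x$ is a component of both $\mathcal Z_i$ and $\mathcal Z_{i+1}$. At every point of $Z$,
$$
\dim\Gamma_{t+\tau}(z)\le r_0+(n+2)\omega<r_0+N_0. \tag{5.4}
$$

*No difference $z_j-z_{j'}$, with $j\ne j'$, is constant on $Z$.* To prove this, we may assume that $Z\ne\mathbb C^n$. The set $\mathcal Z_{i+1}$ is defined by the minors of order $r_0+(i+1)\omega+1$ formed from the columns of level $t'=t+(n+2-i)\tau$.

Multiply these columns by $e^{z\cdot\Theta}$. This only multiplies each minor by a nonvanishing exponential. Apply $\partial^\beta$, with $\|\beta\|<\omega\tau$, to an exterior product of $r_0+(i+1)\omega+1$ of the resulting vectors. In each term of the Leibniz expansion, fewer than $\omega$ factors receive a derivative of norm greater than $\tau$. By (5.3), the remaining factors lie in $e^{z\cdot\Theta}\Gamma_{t'+\tau}(z)$. On $Z\subset\mathcal Z_i$, that space has dimension at most $r_0+i\omega$, so the term vanishes. The minors therefore satisfy (5.1), with
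$$
n_j=NT_j,\qquad \sigma=\omega\tau/N=e^{-O(m)}.
$$

We now remove the factorials from their coefficients. Define
$$
\rho=\prod_{q\le T,\ q\text{ prime}}q^{1/(q-1)}.
$$
Mertens's theorem gives $\log\rho=\log T+O(1)$. The number $\rho$ is an algebraic integer, and all its conjugates have modulus $\rho$. The exponent of $q$ in $l_j!$ is at most $l_j/(q-1)$. Hence $\rho^{|l|}/l!$ is an algebraic integer whenever all $l_j\le T$.

After the substitution $z=\rho\zeta$, the entries of the columns have algebraic integer coefficients. Their size is at most $e^{O(mT)}e^{n\rho}=e^{O(mT)}$. There are $E^{O(N)}$ minors, each of size $e^{O(NmT)}$. So Lemma 5.1 applies to $\rho^{-1}Z$ with $H=O(NmT)$.

If $z_j-z_{j'}$ were constant on $Z$, the constant in the lemma would be $\gamma=(x_j-x_{j'})/\rho\ne0$. Using (4.2), we would obtain
$$
h(\gamma)\le e^{O(m)}\,\frac{\max(w_j,w_{j'})}{w}. \tag{5.5}
$$

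On the other hand, $\gamma$ has large height. We may assume that $|x_j|\ge|x_{j'}|$. Since $\rho\ge E^3$,
$$
|\gamma|\le2Re^{-a_j}/\rho\le e^{-w_j}.
$$
The same bound holds at every embedding of $\mathbb K(\rho)$ that fixes $\mathbb K$. These make up a proportion at least $1/n$ of all embeddings, so $h(\gamma)=h(1/\gamma)\ge w_j/n$.

Next, $x_{j'}=x_j-\rho\gamma$. By (4.3),
$$
a_{j'}\le nh(x_{j'})\le n\bigl(h(x_j)+\log\rho+h(\gamma)+\log2\bigr)=O(p^ch(\gamma)).
$$
Thus $\max(w_j,w_{j'})=O(p^ch(\gamma))$, and (5.5) gives
$$
w\le e^{O(m)}p^c.
$$
The implied constant depends only on $n$. We now fix $\eta$ so small that this factor $e^{O(m)}$ is at most $p^{1/3}$. Since $w\ge p^{3/4}$ and $c\le1/4$, the inequality is impossible. This proves the assertion about $Z$.

Let $U\subset V^+$ be the span of all the spaces $e^{z\cdot\Theta}\Gamma_t(z)$ with $z\in Z$. We first bound its dimension.

On a smooth coordinate patch of $Z$, let $U_k(z)$ be spanned by the derivatives along $Z$, of order at most $k$, of the vectors $e^{z\cdot\Theta}C(z)$, where $C$ has level $t$. For some $k\le N$, the generic dimensions of $U_k$ and $U_{k+1}$ agree. On a small open set, $U_k(z)$ is then a subbundle closed under differentiation, so it is constant. By analytic continuation along the irreducible variety $Z$, it contains $U$. Since $N/\min_jT_j\le E^{-3}\le\tau$, equations (5.3) and (5.4) give
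$$
\dim U<r_0+N_0. \tag{5.6}
$$

Next we show that $U$ is invariant under a suitable $\theta\cdot\Theta$. Each monomial of $V^+$ has a weight $\chi\in\mathbb Z^n$, namely its vector of eigenvalues for the $\Theta_j$. Call two weights equivalent if $(\chi-\chi')\cdot z$ is constant on $Z$.

The functions $e^{\chi\cdot z}$ for inequivalent weights are linearly independent over the rational functions on $Z$. Otherwise, take a shortest relation, divide by one term, and differentiate. This shows that the differential of a nonconstant $(\chi-\chi')\cdot z$ is the logarithmic differential of a rational function. On the smooth completion of a suitable curve in $Z$, the first has a pole of order at least two, while the second has only simple poles. This is a contradiction.

It follows that, if a linear functional annihilates $U$, then so does its part belonging to each equivalence class. Hence $U$ is the direct sum of its parts in the classes.

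No coordinate difference is constant on $Z$, and $Z$ is irreducible. We can therefore choose $z\in Z$ so that $\theta=z-x$ has distinct entries. The operator $\theta\cdot\Theta$ is scalar on each class. Thus it preserves $U$, and it also preserves
$$
U'=e^{-x\cdot\Theta}U\supset\Gamma_t(x).
$$

Finally, take a minimal multi-index $\alpha$ with $\partial^\alpha P(x)\ne0$. Then
$$
F=\nabla^\alpha P(x)=\partial^\alpha P(x)\ne0,\qquad \|\alpha\|\le n/\mu\le1/4 .
$$
Hence $V^0F\subset\Gamma_t(x)$. Let $F_0$ be a nonzero component of $F$ in an eigenspace of $\theta\cdot\Theta$. For each monomial $G$ of $V^0$, the product $GF_0$ is an eigencomponent of $GF$. So $V^0F_0\subset U'$.

The subspaces $V^0F_0$ and $\Gamma_t(x)$ of $U'$ have dimensions $N_0$ and $r_0$. By (5.6), they share a nonzero element $GF_0$, with $G\in V^0$. Lemma 4.1 gives $\operatorname{ind}(GF_0)\ge\kappa m$. But Lemma 4.2 gives
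$$
\operatorname{ind}(GF_0)\le\frac ms+\frac m{s-1}<\kappa m .
$$
This contradiction disproves (2.5).

We have shown that
$$
\log(1/|S|)\le nR^5\exp(5p^{1-c})
$$
when $p\ge p_0(n)$ and $R\ge p$. For arbitrary $p,R\ge2$, first replace $p$ by $\max(p,p_0)$, and then replace $R$ by $\max(R,p)$. The hypotheses (2.4) remain true. Halving $c$ and increasing the power of $R$ absorbs the resulting factors. All constants in the argument are computable, and we arrive at the main result.

**Theorem 5.2 (Subexponential Lindemann–Weierstrass bound).** *For each $n\ge2$ there are effectively computable constants $c\in(0,1)$ and $C>0$ with the following property. Let $x_1,\dots,x_n$ be distinct and $b_1,\dots,b_n$ not all zero, all lying in a number field of degree at most $n$. Let $p,R\ge2$. Assume that $|x_j|$, $h(x_j)$, and $h(b_j)$ are at most $R$, and that*
$$
h(x_j)\le p+\log\max(1,1/|x_j|)\qquad\text{whenever }x_j\ne0.
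$$
*Then*
$$
\Bigl|\sum_{j=1}^nb_je^{x_j}\Bigr|\ge\exp\bigl(-R^C\exp(p^{1-c})\bigr).
$$

Taking $R=p$ and decreasing $c$ gives (1.3). Fields of any bounded degree are covered by adding terms with zero coefficients. Applying the theorem to $1+e-e^{a/q}$ shows that, for some $c>0$, all large $q$, and all integers $a$,
$$
|\log(1+e)-a/q|\ge\exp\bigl(-\exp((\log q)^{1-c})\bigr).
$$

## 6. Algorithm with shifting

We now apply Theorem 5.2 to the binary floating-point system
$$
\mathcal F(p,R)=\{k2^l:\ k,l\in\mathbb Z,\ |k|<2^p,\ |l|\le R\},\qquad p\ge2,\quad R\ge\max(p,n).
$$
A *midpoint* is the average of two consecutive elements. Every midpoint belongs to $\mathcal F(p+1,R+1)$.

In the following derivation, $M$ denotes a bound of the form $R^C\exp(p^{1-c})$, whose constants depend only on $n$ and may change between occurrences. Sums and products of such bounds have the same form. So does the result of replacing $R$ by $M$ and $p$ by $p+O(\log M)$, because $\log M=O(p+\log R)$.

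The inputs can be exponentially larger than $R$, so we cannot apply the theorem directly. Let $z_1>\dots>z_k$ belong to $\mathcal F(p+1,R+1)$, with $k\le n+1$. Let the $b_j$ be rational numbers of height $O(R)$, with $b_1\ne0$. We claim that
$$
\Bigl|\sum_{j=1}^kb_je^{z_j}\Bigr|\ge e^{z_1-M}. \tag{6.1}
$$
This is clear for $k=1$. Suppose that it holds for $k-1$ terms with bound $M'$, and put $R'=M'+C'R$ for a sufficiently large constant $C'$.

If $z_1-z_k>R'$, the last term is less than half the lower bound for the others, and (6.1) follows. Otherwise, all the $z_j$ lie within $R'$ of $z_1$, and there are two cases.

- If $|z_1|\le R'+1$, apply Theorem 5.2 to the $z_j$. Their moduli and heights are $O(R')$, and each nonzero $z_j$ satisfies $h(z_j)\le p+O(\log R')+\log\max(1,1/|z_j|)$.
- If $|z_1|>R'+1$, every $z_j$ has modulus greater than $1$ and is a multiple of $2^{-p}$. Apply the theorem to the shifted exponents $z_j-z_1$, which have modulus at most $R'$ and height at most $p+\log R'$.

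This proves (6.1).

Now let $x\in\mathcal F(p,R)^n$, and collect equal exponents in the numerators of (2.2) and (2.3). In (2.2), the largest exponent has a nonzero coefficient provided that $\beta\ne x_{\max}$.

In (2.3), the coefficient of $e^{x_{\max}}$ is $-r\beta$ or $1-r\beta$, where $r$ is the number of entries equal to $x_{\max}$. Neither expression vanishes at a midpoint. Indeed, a midpoint is nonzero, and a dyadic number $1/r$ with $r\le n$ belongs to $\mathcal F(p,R)$. Combining (6.1) with (2.1)–(2.3) gives the next result.

**Theorem 6.1 (Distance to a midpoint).** *For each $n\ge2$ there are effective constants $c\in(0,1)$ and $C>0$ with the following property. Let $p\ge2$, $R\ge\max(p,n)$, and $M=R^C\exp(p^{1-c})$. For every $x\in\mathcal F(p,R)^n$, the values $f(x)$ and $g_j(x)$ are at distance at least $2^{-M}$ from every midpoint. If $x_{\max}\ne0$, then also*
$$
|f(x)|\ge2^{-M},\qquad \operatorname{cond}_\infty(f,x)\le2^M .
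$$

The case $x_{\max}=0$ must be excluded from the last assertion, as $x=(0,-2^R)$ shows. There is no cancellation in (1.1) in that case.

The precision can therefore be fixed in advance in the shifted algorithm of [3].

**Algorithm 6.2.** *Given $x\in\mathcal F(p,R)^n$, this algorithm rounds $f(x)$ and $g(x)$ to nearest. It uses fixed-point arithmetic, with exact additions and subtractions, and the tolerance $\epsilon=2^{-M}/(n+3)$.*

1. Set $a=\max_ix_i$.
2. Compute $\widehat w_i\ge0$ within $\epsilon$ of $\exp(x_i-a)$. Take $\widehat w_i=1$ if $x_i=a$, and $\widehat w_i=0$ if $x_i-a<-\lceil\log_2(1/\epsilon)\rceil$.
3. Set $\widehat s=\sum_i\widehat w_i$.
4. Compute $\log\widehat s$ within $\epsilon$, add $a$, and round to nearest in $\mathcal F(p,R)$.
5. Compute each $\widehat w_i/\widehat s$ within $\epsilon$, and round to nearest in $\mathcal F(p,R)$.

The exact and computed sums are both at least $1$, and they differ by at most $n\epsilon$. Before the final rounding, the errors in steps 4 and 5 are therefore at most $(n+2)\epsilon<2^{-M}$. By Theorem 6.1, no midpoint separates a computed value from the corresponding exact value.

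All numbers have $O(M+R)$ bits. The exponentials and the logarithm can be evaluated by series in time polynomial in $M$. After adjusting the constants, we obtain the following.

**Theorem 6.3 (Correct rounding).** *Fix $n\ge2$. For all $p\ge2$, $R\ge\max(p,n)$, and $x\in\mathcal F(p,R)^n$, Algorithm 6.2 returns log-sum-exp and softmax correctly rounded to nearest. Its working precision and its number of bit operations are at most $R^C\exp(p^{1-c})$, where $c,C>0$ are effective and depend only on $n$.*

## 7. Conclusions

Rounding error bounds for log-sum-exp and softmax determine a sufficient working precision only when the possible cancellation is also bounded. For a fixed number of terms, we have bounded the number of bits that can cancel by a quantity subexponential in the precision of the data and polynomial in its exponent range. The underlying estimate holds for algebraic exponents of bounded degree and moderate modulus. For such exponents, it removes the exponential dependence on their logarithmic height from the quantitative Lindemann–Weierstrass theorem.

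The result does not give a polynomial bound in $p$, which is what one expects to be true. The constant $c$ obtained here decreases rapidly with $n$, and the bounds are far too large to guide an implementation in the IEEE formats. The limit of the argument is visible in (4.5) and (5.5). Adding blocks reduces the cost of the denominators exponentially in $m$, but it also weakens the zero estimate exponentially in $m$. A polynomial bound by this method would require the first effect without the second.
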